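# Learning Decision Trees from One Biased Coin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decision trees are hard to learn from random examples. For depth $\log n$ on $n$ features, the known algorithms take time $n^{\Theta(\log n)}$. Arpe and Mossel asked what can be gained when all features have one fixed bias $p$. We show that the answer depends on the arithmetic of $p$. For almost every $p$, all trees of depth $D$ are exactly learnable in time $n\cdot 2^{O(D\sqrt{\log n})}$. The exponent is optimal for statistical query algorithms, up to a constant factor. The explicit bias $1/\pi$ loses only a factor $\log D$ in the exponent. Every algebraic bias forces statistical query cost $n^{\Omega(D)}$. Our tool resembles the summary polynomial of Linear TreeShap.

## 1 Introduction

Recovering a decision tree from random labeled examples is a basic problem of learning theory. It contains the problem of learning a $D$-junta, a function of $D$ unknown features among $n$. The classical algorithm takes time $n^{O(D)}$ [5]. For juntas under the uniform distribution, the constant in the exponent has been lowered [11, 17]. In the distribution-free model there is cryptographic evidence of hardness [18].

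Biased features can help. Let $\mu_p$ make each feature $1$ independently with probability $p$. Arpe and Mossel [1, §7.2] asked for an algorithm that beats exhaustive search for juntas at a concretely given bias. They noted that no explicit distribution was known to allow time $t(D)\,\mathrm{poly}(n)$ [1, §2.2]. They also left open how to tell whether a bias is *critical*, meaning that some nonconstant junta is uncorrelated with every single feature.

We approach these questions with a polynomial resembling that of Linear TreeShap [19]. That algorithm gives all features the same formal variable, so a sum over exponentially many subsets becomes one univariate polynomial. Its degree is bounded by the depth, however many features the tree uses. For a Boolean tree, our polynomial has small integer coefficients, and random examples reveal its value at $p$. Learning then depends on how flat a small integer polynomial can be at $p$. We prove three results.

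1. For almost every fixed $p$, every depth-$D$ tree is exactly learnable under $\mu_p$ in time $n\cdot2^{O_p(D\sqrt{\log n})}$. A statistical query (SQ) lower bound matches this, even for juntas.
2. For $p=1/\pi$, the time is $n\cdot 2^{O(D\log D\sqrt{\log n})}$.
3. An SQ learner of cost $t(D)\,\mathrm{poly}(n)$ exists if and only if $p$ is transcendental. The critical biases are exactly the algebraic ones.

### 1.1 Contrast with earlier bounds

Table 1 lists the bounds at depth $D=\log_2 n$.

| Result | Distribution | Targets | Complexity |
|---|---|---|---|
| Ehrenfeucht–Haussler [5] | any | trees | $n^{O(\log n)}$ |
| Valiant [17] | uniform | juntas | about $n^{0.6\log_2 n}$ |
| Kalai–Teng [8] | $n$ random biases, drawn after the target | trees | $\mathrm{poly}(n)$ |
| Arpe–Mossel [1] | $\mu_p$, $p$ not critical | juntas | $t_p(D)\,\mathrm{poly}(n)$, $t_p$ unspecified |
| **Corollary 2.7** | $\mu_p$, almost every $p$ | trees | $n^{O(\sqrt{\log n})}$ |
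| **Corollary 2.7** | $\mu_{1/\pi}$ | trees | $n^{O(\sqrt{\log n}\log\log n)}$ |
| **Theorem 3.3** (SQ) | $\mu_p$, almost every $p$ | juntas | $n^{\Omega(\sqrt{\log n})}$ |
| **Theorem 3.5** (SQ) | $\mu_p$, algebraic $p$ | juntas | $n^{\Omega(\log n)}$ |

*Table 1: Learning from random examples at logarithmic depth.*

Smoothed analyses [4, 7, 8] fix the target and then perturb each feature's bias independently. We fix one number $p$ first and learn every target.

The closest work is [1]. Its critical biases are roots of rational polynomials, so for juntas the positive half of our third result can be read off from its argument. Adding a transcendence measure to that argument gives $2^{O(D^2)}\mathrm{poly}(n)$ for almost every $p$, which is still $n^{O(\log n)}$ at $D=\log n$. The argument also fixes all relevant features found so far, and a tree may have $2^D-1$ of them. To our knowledge, no $n^{o(\log n)}$ bound was known at any fixed bias, even for $(\log n)$-juntas.

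## 2 Methodology

### 2.1 Notation & Background

Throughout, $n\ge3$, $D\ge2$, $0<p<1$ and $\kappa=\min(p,1-p)$. Constants in $O_p$ and $\Omega_p$ may depend on $p$. Univariate polynomials use the formal variable $y$. The *length* $\|P\|$ is the sum of the absolute values of the coefficients of $P$.

> **The Fixed Bias Tree Learning Problem**
>
> **Input:** Independent examples $(x,f(x))$ with $x\sim\mu_p$, where $f:\{0,1\}^n\to\{0,1\}$ is computed by an unknown decision tree of depth at most $D$.
>
> **Output:** The multilinear polynomial of $f$, with probability at least $2/3$.

Write $x^U=\prod_{i\in U}x_i$. Every real function on $\{0,1\}^n$ has a unique expansion $\sum_U a_Ux^U$. We call $U$ a *monomial* of the function if $a_U\neq0$. Let $\Delta$ consist of $\emptyset$ and all subsets of monomials of the target $f$.

The tree is a sum of at most $2^D$ decision rules, one for each leaf labeled $1$. Each rule is a product of at most $D$ factors $x_i$ or $1-x_i$. Expanding the rules gives

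$$a_U\in\mathbb Z,\qquad \deg f\le D,\qquad \sum_U|a_U|\le4^D,\qquad |\Delta|\le4^D. \tag{1}$$

As a running example, take the tree that returns $x_2$ if $x_1=1$ and $x_3$ otherwise. Its rules are $x_1x_2$ and $(1-x_1)x_3$, so $f=x_3+x_1x_2-x_1x_3$.

### 2.2 Integer polynomials and their properties

The Mahler measure of $P=a\prod_j(y-\alpha_j)$ is $\mathcal M(P)=|a|\prod_j\max(1,|\alpha_j|)$. It is multiplicative and is at least $1$ on nonzero integer polynomials. It satisfies the standard inequalities $\mathcal M(P)\le\|P\|\le2^{\deg P}\mathcal M(P)$.

**Definition 2.1.** The *size* of a nonzero $P\in\mathbb Z[y]$ is $\sigma(P)=\deg P+\ln\mathcal M(P)$.

Size is additive under products, and $\|P\|\le e^{\sigma(P)}$. Below, an irreducible polynomial always means a nonconstant irreducible element of $\mathbb Z[y]$.

**Definition 2.2.** Let $K_p(S)$ be the least $K\in[1,\infty]$ such that
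$$|p-\alpha|\ge e^{-K\sigma(Q)^2}$$
for every irreducible $Q$ of size at most $S$ and every complex root $\alpha$ of $Q$. We call $p$ *generic* if $K_p:=\sup_SK_p(S)$ is finite.

Part (b) of the next proposition is classical (compare [12]).

**Proposition 2.1.**

- (a) If $p$ is transcendental, then every $K_p(S)$ is finite.
- (b) For $K\ge8$, the set $\{p:K_p>K\}$ has measure at most $4e^{7-K}$. Hence almost every $p$ is generic.
- (c) $K_{1/\pi}(S)=O(\log^2S)$ for $S\ge2$.

*Proof.* (a) There are finitely many integer polynomials of size at most $S$.

(b) Let $m\geq1$ be an integer. A polynomial of size in $[m,m+1)$ has degree at most $m$ and length below $e^{m+1}$. Together these polynomials have at most $m(3e^{m+1})^{m+1}\le e^{7m^2}$ roots. If $K_p>K$, then for some $m$ the number $p$ is within $e^{-Km^2}$ of one of these roots. So the measure is at most $\sum_{m\ge1}2e^{(7-K)m^2}\le4e^{7-K}$.

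(c) Nesterenko and Waldschmidt [13, Theorem 2] prove the following. If $P\in\mathbb Z[y]$ is nonzero, $\deg P\le d$, $\|P\|\le\Lambda$ and $\Lambda\ge3$, then
$$|P(\pi)|\ge\exp\big(-2\cdot10^6\,d\,(\ln\Lambda+d\ln d)(1+\ln d)\big).$$
Let $Q$ be irreducible, with degree $d$ and size $\sigma\le S$. Apply the bound to $y^dQ(1/y)$ with $\Lambda=3e^\sigma$. It gives $|Q(1/\pi)|\ge\exp(-O(\sigma^2\log^2S))$. A root $\alpha$ within $1/2$ of $1/\pi$ lies in the unit disc, where $|Q'|\le\sigma e^\sigma$. Hence $|\alpha-1/\pi|\ge|Q(1/\pi)|/(\sigma e^{\sigma})$. ∎

Definition 2.2 controls the root nearest to $p$. The discriminant controls the others, as in Mahler's root separation argument [10].

**Lemma 2.2.** Let $p$ be transcendental and let $Q$ be irreducible. Order its roots $\alpha_1,\dots,\alpha_d$ by increasing distance from $p$, and put $u_j=\max(0,-\ln|\alpha_j-p|)$. Then
$$\sum_{j}(j-1)u_j\le\sigma(Q)^2/2 .$$

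*Proof.* For $i<j$ we have
$$|\alpha_i-\alpha_j|\le2e^{-u_j}\max(1,|\alpha_i|)\max(1,|\alpha_j|).$$
If $u_j=0$, this is the triangle inequality. Otherwise it holds because both roots are within $e^{-u_j}$ of $p$. Let $a$ be the leading coefficient of $Q$. The discriminant is a nonzero integer, so
$$1\le|a|^{d-1}\prod_{i<j}|\alpha_i-\alpha_j|\le2^{\binom d2}\mathcal M(Q)^{d-1}e^{-\sum_j(j-1)u_j}.$$
Take logarithms and use $d^2/2+d\ln\mathcal M(Q)\le\sigma(Q)^2/2$. ∎

A polynomial of size $O(D)$ can be as small as $2^{-\Omega(D^2)}$ at $p$, which is too small to detect within our time bound. The next lemma shows that some low-order derivative is then much larger.

**Lemma 2.3.** Let $K_p(3D)\le K<\infty$, and put
$$\Phi=6D\sqrt{K\ln n},\qquad \ell=\lfloor\Phi/\ln n\rfloor .$$
For every nonzero $P\in\mathbb Z[y]$ with $\deg P\le D$ and $\|P\|\le4^D$, there is $0\le j\le\ell$ with
$$|P^{(j)}(p)|/j!\ge2^{-D}e^{-\Phi}.$$

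*Proof.* Let $L=\ln n$. For a root $\alpha$, put $t(\alpha)=\min\{L,\max(0,-\ln|\alpha-p|)\}$. We first show that, counting multiplicity,
$$\sum_{P(\alpha)=0}t(\alpha)\le\Phi. \tag{2}$$

The sizes of the irreducible factors of $P$, with repetition, sum to at most $\sigma(P)\le D+D\ln4\le3D$. Consider a factor of size $\sigma$. Order its roots as in Lemma 2.2 and write $t_j=t(\alpha_j)$. The nearest root satisfies
$$t_1\le\min(L,K\sigma^2)\le\sigma\sqrt{KL}.$$
For the other roots, Lemma 2.2 gives
$$\Big(\sum_{j\ge2}t_j\Big)^2\le2\sum_{j\ge2}t_j\sum_{i=2}^jt_i\le2L\sum_{j\ge2}(j-1)t_j\le L\sigma^2 .$$
So the factor contributes at most $2\sigma\sqrt{KL}$. Summing over the factors proves (2).

Let $d=\deg P$, and let $m$ be the number of roots within $1/n$ of $p$. Each has $t(\alpha)=L$, so $m\le\ell$. Write $P(p+z)=A(z)B(z)$, where $A$ is monic of degree $m$ and carries these roots. The leading coefficient of $B$ is a nonzero integer, and every other root has $|\alpha-p|\ge e^{-t(\alpha)}$. By (2),
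$$|B(0)|\ge n^me^{-\Phi}.$$

All roots of $B$ have modulus above $1/n$. So the coefficients of the power series $B(0)/B(z)$ are dominated in absolute value by those of $(1-nz)^{-(d-m)}$. The absolute values of the first $m+1$ coefficients therefore sum to at most $n^m\binom dm\le n^m2^D$. Comparing coefficients of $z^m$ in $A(z)=P(p+z)/B(z)$ gives
$$1\le\frac{n^m2^D}{|B(0)|}\max_{j\le m}\frac{|P^{(j)}(p)|}{j!}\le2^De^\Phi\max_{j\le m}\frac{|P^{(j)}(p)|}{j!}.\qquad∎$$

### 2.3 Summary polynomials and their relation to Fourier coefficients

**Definition 2.3.** For a real function $h=\sum_Ub_Ux^U$ and a set $T$ of features, the *summary polynomial* is
$$G_T[h](y)=\sum_{U\supseteq T}b_U\,y^{|U|-|T|}.$$
For the target we write $G_T=G_T[f]$.

In words, we differentiate in the features of $T$ and replace every remaining feature by $y$. This map is linear in $h$. As in [19], the polynomial of a tree is a sum over its rules of products of linear factors.

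By (1), each $G_T$ is an integer polynomial of degree at most $D$ and length at most $4^D$. Also, $G_T=0$ whenever $T\notin\Delta$.

The following identities are standard in biased Fourier analysis. For $T=\emptyset$, the last is the generalized Russo formula of [1].

**Lemma 2.4.** For every real function $h$ on the cube and every real $y$,
$$h(x)=\sum_TG_T[h](y)\prod_{i\in T}(x_i-y), \tag{3}$$
$$G_T[h](p)=\mathbb E_{x\sim\mu_p}\Big[h(x)\prod_{i\in T}\frac{x_i-p}{p(1-p)}\Big], \tag{4}$$
$$\frac1{j!}\,G_T[h]^{(j)}(y)=\sum_{W\supseteq T,\ |W|=|T|+j}G_W[h](y). \tag{5}$$
The coefficients in (3) are unique.

*Proof.* Expanding $x^U=\prod_{i\in U}((x_i-y)+y)$ gives (3). The products in (3) thus span all functions on the cube, and by counting they form a basis. At $y=p$ they are orthogonal under $\mu_p$, with squared norms $(p(1-p))^{|T|}$. This gives (4). Both sides of (5) equal $\sum_{U\supseteq T}b_U\binom{|U|-|T|}{j}y^{|U|-|T|-j}$. ∎

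By (4), examples let us estimate $G_T(p)$. By (5), a large $j$-th derivative of $G_T$ shows up as a large value $G_W(p)$ on a set with $j$ more features.

### 2.4 Reaching the monomials

Kalai and Teng [8] find large Fourier coefficients by growing sets one feature at a time. With independent random biases, every subset of a monomial almost surely has a nonzero coefficient. With a common bias this fails. In the running example,
$$G_{\{1\}}=y-y=0,\qquad G_{\{2\}}=y,\qquad G_{\{3\}}=1-y.$$
So the root feature is uncorrelated with the label at every bias.

We repair the growth rule by allowing unions of three known sets.

**Theorem 2.5.** Let $f$ be $\{0,1\}$-valued, and let $\mathcal C$ be a family of sets with $\emptyset\in\mathcal C$. Suppose that for all $A,B,C\in\mathcal C$ and all features $i$,
$$W\subseteq A\cup B\cup C\cup\{i\}\ \text{ and }\ G_W\not\equiv0\quad\Longrightarrow\quad W\in\mathcal C. \tag{6}$$
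Then $\mathcal C$ contains every monomial of $f$.

*Proof.* Let $g=\sum_{U\in\mathcal C}a_Ux^U$ and $h=f-g$. Suppose that $h\neq0$, and let $S$ be a monomial of $h$ of least cardinality. Then $S\notin\mathcal C$.

Call a set *covered* if it lies in a union of two members of $\mathcal C$. Since $G_S(0)=a_S\ne0$, condition (6) shows that $S$ is not covered. Let $T\subseteq S$ be a minimal uncovered set. It is nonempty, and by minimality $T\subseteq A\cup B\cup\{i\}$ for some $A,B\in\mathcal C$ and some $i$.

On the cube, $h^2=\sum_{U,V}a_Ua_Vx^{U\cup V}$, where $U$ and $V$ range over the monomials of $h$. A union $U\cup V$ has cardinality $|S|$ only when $U=V$ and $|U|=|S|$. So the coefficient of $y^{|S|-|T|}$ in $G_T[h^2]$ is a sum of squares that includes $a_S^2$. Hence $G_T[h^2]\not\equiv0$.

Since $f^2=f$,
$$h^2=f-2\sum_{U\in\mathcal C}a_U\,f x^U+g^2 .$$
Every monomial of $g^2$ is covered and $T$ is not, so $G_T[g^2]=0$. Therefore $G_T[fx^U]\not\equiv0$ for some $U\in\mathcal C$, possibly $U=\emptyset$.

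Choose a real $y$ with $G_T[fx^U](y)\neq0$, and expand $f$ by (3). Multiplying $\prod_{j\in W}(x_j-y)$ by $x^U$ leaves the factors outside $U$ unchanged. The result is therefore a combination of basis products indexed by sets that agree with $W$ outside $U$. So some $W$ with $W\setminus U=T\setminus U$ has $G_W(y)\neq0$.

Now $W\subseteq T\cup U\subseteq A\cup B\cup U\cup\{i\}$, so $W\in\mathcal C$ by (6). But then $T\subseteq W\cup U$ is covered, a contradiction. ∎

### 2.5 The learner and complexity analysis

The learner is given $D$, a number $K\ge K_p(3D)$, and a constant positive lower bound on $\kappa$. It does not need to know $p$. Take $\Phi$ and $\ell$ from Lemma 2.3, and put $\theta=8^{-D}e^{-\Phi}$.

Let $\hat p$ be the sample mean of $x_1$. Let $\hat G_W$ be the sample mean of $f(x)\prod_{i\in W}\frac{x_i-\hat p}{\hat p(1-\hat p)}$.

> **Algorithm 1: OneCoinLearn**
>
> 1. Set $\mathcal C\gets\{\emptyset\}$.
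> 2. Repeat the following pass until $\mathcal C$ stops changing. Consider every $W=A\cup B\cup C\cup J$ with $A,B,C\in\mathcal C$, $|J|\le\ell+1$ and $|W|\le D$. If $|\hat G_W|\ge\theta/2$, add all subsets of $W$ to $\mathcal C$. Abort if $|\mathcal C|>4^D$.
> 3. For $U\in\mathcal C$, let $\hat a_U$ be the integer nearest to $\sum_{T\in\mathcal C,\,T\supseteq U}\hat G_T\,(-\hat p)^{|T|-|U|}$.
> 4. Return $\sum_{U\in\mathcal C}\hat a_Ux^U$.

**Theorem 2.6 (Main).** Let $K_p(3D)\le K<\infty$. Algorithm 1 solves the Fixed Bias Tree Learning Problem with $2^{O(D\sqrt{K\log n})}$ examples, in time $n\cdot2^{O(D\sqrt{K\log n})}$. The hidden constants depend only on the lower bound on $\kappa$.

*Proof.* **Estimation.** Put $\eta=\theta(\kappa/2)^{D+1}/(8D\,16^D)$, and draw $O(\eta^{-2}D\log n)$ examples. For $|T|\le D$, the random variable in (4) is bounded by $\kappa^{-D}$. There are at most $(n+1)^D$ such sets. By Hoeffding's inequality, with probability at least $2/3$, we have $|\hat p-p|\le\eta$ and all these variables have sample means within $\theta/8$ of their expectations. Assume this event.

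Each factor $\frac{x_i-p}{p(1-p)}$ equals $1/p$ or $-1/(1-p)$. Replacing $p$ by $\hat p$ thus changes a product of at most $D$ factors by at most $D(2/\kappa)^{D+1}\eta\le\theta/8$. Hence
$$|\hat G_W-G_W(p)|\le\theta/4\qquad\text{for all }|W|\le D .$$

**No false sets.** An accepted $W$ has $G_W(p)\ne0$, so $W\in\Delta$. Thus $\mathcal C\subseteq\Delta$ throughout, and the algorithm does not abort.

**No missing sets.** We check (6) for the final family. Let $W\subseteq A\cup B\cup C\cup\{i\}$ with $A,B,C\in\mathcal C$ and $G_W\not\equiv0$. Lemma 2.3 gives $j\le\ell$ with $|G_W^{(j)}(p)|/j!\ge2^{-D}e^{-\Phi}$. The sum in (5) has at most $4^D$ nonzero terms. So some $W'\supseteq W$ with $|W'|=|W|+j$ satisfies $|G_{W'}(p)|\ge\theta$. In particular, $|W'|\le D$.

Since $\mathcal C$ is closed under subsets, $W'$ is a union of three members of $\mathcal C$ and at most $\ell+1$ further features. The last pass therefore accepted $W'$, and so $W\in\mathcal C$. Theorem 2.5 now gives $\mathcal C=\Delta$.

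**Coefficients.** By (3), $a_U=\sum_{T\in\Delta,\,T\supseteq U}G_T(p)(-p)^{|T|-|U|}$. Since $|G_T(p)|\le4^D$, the sum in step 3 differs from $a_U$ by at most
$$4^D\theta/4+16^DD\eta<1/2.$$
Rounding recovers $a_U$.

**Time.** There are at most $4^D$ passes. Each considers at most $64^D(n+1)^{\ell+1}$ sets, and each set takes one scan of the sample. Finally, $n^\ell\le e^\Phi$ and $\eta^{-1}=2^{O(D)}e^\Phi$. Factors polynomial in $\Phi$ and $\log n$ are absorbed by the stated bound. ∎

**Corollary 2.7.** Trees of depth $D$ are exactly learnable under $\mu_p$ in time

- $n\cdot2^{O_p(D\sqrt{\log n})}$ for every generic $p$, and hence for almost every $p$;
- $n\cdot2^{O(D\log D\sqrt{\log n})}$ for $p=1/\pi$;
- $t_p(D)\,n^2$ for every transcendental $p$, where $t_p(D)=2^{O_p(K_p(3D)D^2)}$.

*Proof.* Combine Theorem 2.6 with Proposition 2.1. For the last item, use $cD\sqrt{K\ln n}\le\ln n+c^2KD^2/4$. ∎

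## 3 Lower bounds

An SQ learner [9] submits functions $\psi(x,b)\in[-1,1]$. For each, it receives $\mathbb E_{\mu_p}\psi(x,f(x))$ up to an adversarial error $\tau$. Its *cost* is the number of queries divided by $\tau^2$.

Algorithm 1 uses its examples only through averages. After rescaling the queries, it is an SQ learner whose cost obeys the bounds of Corollary 2.7.

### 3.1 Immune functions

**Definition 3.1.** A function $g:\{0,1\}^m\to\{0,1\}$ is *$(k,\varepsilon)$-immune* under $\mu_p$ if $\frac1{16}\le\mathbb Eg\le\frac34$, and fixing any $k$ or fewer variables changes $\mathbb Eg$ by at most $\varepsilon$.

The next lemma is the usual correlation argument [2, 16], applied to the polynomial designs of [15].

**Lemma 3.1.** Let $n\ge144$ and $1\le k\le m\le\sqrt n/2$. Suppose that a $(k,n^{-k})$-immune function on $m$ variables exists. Then every SQ learner that learns $m$-juntas under $\mu_p$ to error $1/20$, with probability at least $2/3$, has cost at least $(\sqrt n/2)^k/8$.

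*Proof.* Let $g$ be the immune function and $\gamma$ its mean. Choose a prime $q\in[\sqrt n/2,\sqrt n]$, and index $mq$ of the features by $\{1,\dots,m\}\times\mathbb F_q$. Each polynomial $a$ over $\mathbb F_q$ of degree below $k$ defines a target
$$g_a(x)=g(x_{1,a(1)},\dots,x_{m,a(m)}).$$
There are $N=q^k\ge6$ targets. Two of them share fewer than $k$ features and are independent given those features. So their covariance has absolute value at most $n^{-2k}$.

The Gram matrix of the functions $g_a-\gamma$ thus has norm at most $1/4+Nn^{-2k}\le1$. Hence, for every function $\varphi$,
$$\sum_a\big(\mathbb E[\varphi\,(g_a-\gamma)]\big)^2\le\mathbb E\varphi^2.$$
For a query $\psi$, put $\varphi=\psi(\cdot,1)-\psi(\cdot,0)$, so that $|\varphi|\le2$. The default answer $\mathbb E\psi(x,0)+\gamma\,\mathbb E\varphi$ is then valid for all but $4/\tau^2$ targets. Let the oracle give this answer whenever it is valid.

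Two targets disagree with probability at least $2\gamma(1-\gamma)-2n^{-2k}>1/10$. So any hypothesis is accurate for at most one target.

Fix the learner's random bits and run it on default answers. Every target for which all these answers are valid produces this same run. A learner of cost $c$ therefore succeeds on at most $4c+1$ targets. Averaging over its random bits gives $4c+1\ge2N/3$, and so $c\ge N/8$. ∎

### 3.2 Generic biases

Von Neumann's procedure [14] uses $\Theta_p(L)$ biased bits to make a coin that is fair up to $e^{-L}$. At a generic bias, $O_p(\sqrt L)$ bits are enough.

**Proposition 3.2.** Let $p$ be generic and $L\ge1$. There is a $\{\pm1\}$-valued function $\zeta$ of $O_p(\sqrt L)$ bits with $|\mathbb E_{\mu_p}\zeta|\le e^{-L}$.

*Proof.* Put $\omega(P)=\deg P+\ln\|P\|$. This quantity is subadditive under products and is at least $\sigma(P)$.

For irreducible $Q$, Definition 2.2 and Lemma 2.2 give $|Q(p)|\ge e^{-\sum_ju_j}\ge e^{-2K_p\sigma(Q)^2}$. By additivity of size, every nonzero $P\in\mathbb Z[y]$ satisfies
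$$|P(p)|\ge e^{-2K_p\,\omega(P)^2}. \tag{7}$$

**Step 1: small values.** Let $m\ge2$. There are more than $2^{m(m+2)}$ polynomials of degree at most $m+1$ with coefficients in $\{0,\dots,2^m\}$. Their values at $p$ lie in $[0,4^m]$, so two of the values differ by at most $2^{-m^2}$. The difference $P_m$ of these two polynomials is nonzero and has $\omega(P_m)\le m+1+m\ln4\le3m$. With $K'=18K_p$, inequality (7) gives
$$m^2\ln2\le-\ln|P_m(p)|\le K'm^2 .$$

**Step 2: a value at every scale.** For each real $\lambda\ge0$, we construct $R_\lambda\in\mathbb Z[y]$ with
$$\omega(R_\lambda)=O_p(\sqrt\lambda),\qquad e^{-\lambda}\le|R_\lambda(p)|\le e^{4K'-\lambda}.$$
If $\lambda<4K'$, take $R_\lambda=1$. Otherwise let $m=\lfloor\sqrt{\lambda/K'}\rfloor$ and $\lambda'=\lambda+\ln|P_m(p)|$. Then $0\le\lambda'\le(1-\frac{\ln2}{4K'})\lambda$, and we set $R_\lambda=P_mR_{\lambda'}$. The bounds on the value follow by induction. The parameter $\lambda$ decreases geometrically, so the contributions $3m$ to $\omega$ sum to $O_p(\sqrt\lambda)$.

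**Step 3: approximating any number.** Start with a remainder $z\in[-1,1]$. For $\lambda=0,1,\dots,\lceil L+4K'\rceil$, subtract the nearest integer multiple of $R_\lambda(p)$. After step $\lambda$, the remainder has absolute value at most $e^{4K'-\lambda}$. So every multiplier has absolute value at most $e^{4K'+1}+1$.

Consequently there is an integer $r=O_p(\sqrt L)$ such that every $z\in[-1,1]$ has a polynomial $R\in\mathbb Z[y]$ with
$$\deg R\le r,\qquad\|R\|\le2^{r-1},\qquad|R(p)-z|\le e^{-L}.$$

**Step 4: the coin.** Let $v=p(1-p)$. Choose $r'\ge r$ with $r'=O_p(r)$ and $(1-2v)^{r'}\le v^r$. We use $r'$ pairs of bits and $r$ extra bits.

Let $\zeta_0=-1$ if the first unequal pair is $01$. Let $\zeta_0=1$ in all other cases, including when no pair is unequal. Then $\mathbb E\zeta_0=(1-2v)^{r'}$. Apply Step 3 to $z=-\mathbb E\zeta_0/(2v^r)$, and write $R=\sum_jb_jy^j$.

A *pattern* is an assignment to the first $r$ pairs in which every pair is unequal. Each pattern has probability $v^r$ and determines $\zeta_0$. Exactly $2^{r-1}$ patterns give each sign.

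To each $j$, assign $|b_j|$ patterns on which $\zeta_0=-\operatorname{sign}b_j$, using no pattern twice. On those patterns, reverse the output whenever the first $j$ extra bits are all $1$. This adds $2b_jv^rp^j$ to the mean. The resulting function $\zeta$ satisfies
$$|\mathbb E\zeta|=2v^r|R(p)-z|\le e^{-L}.\qquad∎$$

**Theorem 3.3.** For each generic $p$ there is a constant $C_p$ with the following property. For large $n$ and $C_p\sqrt{\log n}\le D\le\sqrt n/2$, the optimal SQ cost of learning to error $1/20$ under $\mu_p$ is
$$2^{\Theta_p(D\sqrt{\log n})},$$
both for $D$-juntas and for trees of depth $D$.

*Proof.* Corollary 2.7 gives the upper bound, because the factor $n$ is absorbed in this range.

For the lower bound, take $\zeta$ from Proposition 3.2 with $L=\ln n$. It uses $m_0=O_p(\sqrt{\log n})$ bits. Let $k=\lfloor D/(2m_0)\rfloor$, which is at least $1$ for a suitable $C_p$. Put $g=(1-\zeta_1\cdots\zeta_{2k})/2$, where the $\zeta_i$ are copies of $\zeta$ on disjoint blocks.

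Fixing at most $k$ variables leaves at least $k$ blocks untouched. So the mean of $g$ and all these conditional means are within $n^{-k}/2$ of $1/2$. Thus $g$ is $(k,n^{-k})$-immune, and Lemma 3.1 gives cost $n^{\Omega(k)}=2^{\Omega_p(D\sqrt{\log n})}$. ∎

### 3.3 Algebraic biases

An algebraic bias need not admit an exactly fair coin on finitely many bits. At $p=1/3$, for example, every event has a probability with odd denominator. We instead prescribe a summary polynomial that is flat at the required point, and then realize it by a Boolean function. The last step uses the resilient functions that come from linear codes [3].

**Proposition 3.4.** Let $p\in(0,1)$ be algebraic. For every $k\ge1$, there is a $(k,0)$-immune function of $O_p(k)$ variables.

*Proof.* A pair of bits is unequal with probability $w=2p(1-p)$. Let $Q\in\mathbb Z[y]$ be the minimal polynomial of the positive number $w/(1-w)$. Let $d=\deg Q$ and $q_0=Q(0)\ne0$.

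**Step 1: a multiple of $Q^k$ with a gap.** Put
$$E=Q^k\sum_{j<k}\binom{k+j-1}{j}q_0^{k-j}(q_0-Q)^j .$$
The polynomial $u=1-Q/q_0$ is divisible by $y$. The sum above is $q_0^k$ times the first $k$ terms of the series $(1-u)^{-k}$. Hence $E\equiv q_0^{2k}\pmod{y^k}$.

Write $E=\sum_{i=0}^\nu e_iy^i$ with $\nu=2dk$, and let $B=4\|Q\|^2$. The $e_i$ are integers, and
$$e_0\ge1,\qquad e_i=0\ \text{ for }0<i<k,\qquad\|E\|\le B^k .$$

**Step 2: a nonnegative integer profile.** Fix an integer $A\ge\max(4B+2,\,4/w)$. Put $r=A'k$ and $M=Ar$, where $A'\ge2d$ is a large integer depending only on $p$.

Let $\Lambda=\operatorname{lcm}(1,\dots,\nu)$. It is divisible by every $\binom\nu i$ and is at most $3^\nu$ [6]. For $0\le i\le\nu$, define the integers
$$c_i=e_i\,\frac{\Lambda}{\binom\nu i}\binom{r+i}{i}\binom{M-1-r-i}{\nu-i}.$$
Cancelling factorials shows that
$$c_i\binom{M-1}{r+i}=Ze_i,\qquad\text{where } Z=\frac{\Lambda\,(M-1)!}{r!\,\nu!\,(M-1-r-\nu)!}. \tag{8}$$

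For $r\le s<r+\nu$, we have $\binom{M-1}{s}/\binom{M-1}{s+1}\le\frac{2r}{M-2r}\le\frac1{2B}$. By (8) and the gap in $E$,
$$\sum_{i\ge1}|c_i|\le c_0B^k(2B)^{-k}\le c_0/2 .$$
For $0\le s\le M$, define $F(s)=\sum_{i:\,r+i<s}c_i$. Then $F(s)=0$ for $s\le r$, and $c_0/2\le F(s)\le3c_0/2$ for $s>r$.

Choose the integer $b$ with $2c_0\le2^b<4c_0$. Since $\binom M\nu\le(3M/\nu)^\nu$,
$$c_0\le B^k3^\nu\binom M\nu\le\Big(B\,\big(9AA'/(2d)\big)^{2d}\Big)^k .$$
The base is polynomial in $A'$, whereas $2^{r/2}=(2^{A'/2})^k$. So for large $A'$ we have $b\le r/2$ for all $k$.

**Step 3: flatness.** The symmetric function $F(|z|)$ on $\{0,1\}^M$ has summary polynomial, at $T=\emptyset$,
$$H(y)=\sum_sF(s)\binom Ms y^s(1-y)^{M-s}.$$
Differentiating and using (8),
$$\begin{aligned}H'(y)&=M\sum_s\big(F(s+1)-F(s)\big)\binom{M-1}sy^s(1-y)^{M-1-s}\\&=MZ\,y^r(1-y)^{M-1-r}E\Big(\frac y{1-y}\Big).\end{aligned}$$
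Since $Q^k$ divides $E$, we get $H^{(j)}(w)=0$ for $1\le j\le k$.

By symmetry, the terms on the right of (5) are all equal, so each vanishes at $w$. By (3), fixing at most $k$ coordinates of $z\sim\mu_w$ does not change the mean of $F(|z|)$.

**Step 4: a Boolean function.** For large $A'$, there is a $b\times r$ matrix $\Gamma$ over $\mathbb F_2$ in which every nonempty sum of rows has weight above $k$. Indeed, a random matrix fails with probability at most
$$2^{b-r}\sum_{i\le k}\binom ri\le2^{-r/2}(3A')^k<1 .$$

Split $2M$ input bits into $M$ pairs, and let $z_j$ indicate that pair $j$ is unequal. If $|z|\le r$, set $g=0$. Otherwise let $\xi\in\mathbb F_2^r$ list the first bits of the first $r$ unequal pairs. Set $g=1$ exactly when $\Gamma\xi$, read as an integer in $[0,2^b)$, is less than $F(|z|)$.

Fix the bits in a set $J$ of at most $k$ pairs, and condition also on $z$. When $|z|>r$, at most $k$ coordinates of $\xi$ are fixed, and the rest are independent and uniform. Every nonempty sum of rows of $\Gamma$ involves a free coordinate, so $\Gamma\xi$ is uniform. Thus, for every $z$,
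$$\mathbb E[g\mid z,x_J]=F(|z|)/2^b .$$

The coordinates of $z$ outside $J$ are independent of $x_J$ and have bias $w$. By Step 3, $\mathbb E[g\mid x_J]$ is constant. Any $k$ variables lie in at most $k$ pairs, so fixing them leaves $\mathbb Eg$ unchanged.

Finally, $F(s)/2^b\in[\frac18,\frac34]$ for $s>r$. Since $Mw\ge4r$, Chebyshev's inequality gives $\Pr[|z|>r]\ge1/2$. Hence $\frac1{16}\le\mathbb Eg\le\frac34$. The number of variables is $2AA'k$. ∎

**Theorem 3.5.** For each algebraic $p\in(0,1)$ there is a constant $C_p$ with the following property. For large $n$ and $C_p\le D\le\sqrt n/2$, learning $D$-juntas to error $1/20$ under $\mu_p$ has SQ cost $n^{\Omega_p(D)}$.

Consequently, the following are equivalent for $p\in(0,1)$:

1. $p$ is transcendental.
2. Trees of depth $D$ are SQ-learnable under $\mu_p$ at cost $t(D)\,\mathrm{poly}(n)$, for some function $t$.
3. $p$ is not critical.

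*Proof.* For the lower bound, apply Lemma 3.1 to Proposition 3.4 with $k=\Omega_p(D)$. So statement 2 fails for algebraic $p$. Statement 3 also fails, by Proposition 3.4 with $k=1$.

Now let $p$ be transcendental. Statement 2 is Corollary 2.7. For statement 3 we use the argument of [1]. If $f$ is Boolean and nonconstant, then $G_\emptyset(0)\in\{0,1\}$, while $0<G_\emptyset(1/2)<1$. So $G_\emptyset'$ is a nonzero integer polynomial. By (5), $\sum_iG_{\{i\}}(p)=G_\emptyset'(p)\neq0$, and some feature is correlated with $f$. ∎

**Remark.** The lower bounds apply only to SQ algorithms. At algebraic biases we give no faster learner, and a constant-factor saving in the exponent is not ruled out. The upper bounds depend on depth, so they do not cover polynomial-size trees of large depth. The constant for $1/\pi$ inherits the large constant of [13], and we make no claim about practical running time.
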